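# The sample-size cost of omnibus tests for the excess wealth order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing, from two independent samples of equal size, whether a non-negative random variable $X$ dominates another one, $Y$, in the excess wealth order. For a fixed $q\in(2,\infty]$, the $L^q$ norm of $X$ is assumed to be at most 2 under the null hypothesis and at most 1 under the alternative. We ask how many observations a single test needs to detect every alternative that a test designed for that alternative detects with $N$ observations. Up to logarithmic factors, the answer is $N^{3/2-1/q}$. It becomes $N^{7/6-1/(3q)}$ if, under the alternative, $X$ has a Lipschitz log-density on an interval $[0,b]$, with $b$, $1/b$ and the Lipschitz constant bounded. One test with finite-sample level attains both exponents. For the total time on test order, in the same model, $O(N\log^2N)$ observations suffice.

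## 1. Introduction

The *total time on test* (TTT) order and the *excess wealth* order compare two lifetimes below and above each quantile, respectively. Lando and Legramanti (2026) proposed bootstrap tests for the null hypothesis of dominance in either order. These are omnibus tests, meant to be consistent against any violation of dominance. This paper studies how far such consistency can be strengthened, by any test.

Some notation is needed first. All cumulative distribution functions (CDFs) are on $[0,\infty)$ and have finite mean. For a CDF $H$, let $\bar H=1-H$, let $H^{-1}$ be the left-continuous quantile function, and let $\mu_H$ and $\|H\|_q$ be the mean and the $L^q$ norm of a variable with this CDF. For $0<p<1$, put
$$T_H(p)=\int_0^{H^{-1}(p)}\bar H(x)\,dx,\qquad W_H(p)=\int_{H^{-1}(p)}^\infty\bar H(x)\,dx=\int_p^1\big(H^{-1}(u)-H^{-1}(p)\big)\,du.$$
Let $X\sim F$ and $Y\sim G$.

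**Definition 1.** We write $X\ge_{ttt}Y$ if $T_F\ge T_G$ on $(0,1)$, and $X\ge_{ew}Y$ if $W_F\ge W_G$ on $(0,1)$.

For background, see Kochar et al. (2002) and Shaked and Shanthikumar (2007). Belzunce et al. (2001, 2005) tested equality against strict dominance. The arguments of Lando and Legramanti (2026) rest on convergence of the quantile process in $L^1$, which Beare and Kaji (2026) have characterised. These are all limit results. We know of no earlier sample-size lower bound for either order.

Our benchmark is the best test of the same null hypothesis that is told the alternative in advance. Under a moment bound of order $q>2$, we show that every omnibus test of the excess wealth order needs polynomially more observations than this benchmark, and we determine the exponent. A smaller polynomial loss, whose exponent we also determine, persists for smooth perturbations of the uniform distribution. For the TTT order the loss is at most a squared logarithm. Thus the two testing problems differ in difficulty, despite the identity $T_H+W_H=\mu_H$.

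The comparison with an informed test follows the competitive analysis of Acharya et al. (2012). The numbers $3/2$ and $7/6$ also occur there, as upper and lower exponents for closeness testing on large alphabets, but we do not use their results. Our moment-matching priors follow Juditsky and Nemirovski (2002) and Blanchard et al. (2018), who test cones in Gaussian models. Our upper bounds pass through the Hellinger distance to the null hypothesis, which Zhu and Duchi (2026) use for one-sided tests of a mean.

Section 2 defines the benchmark and the test, and Section 3 states the main results. Section 4 treats the TTT order. Section 5 presents the example behind the lower bounds. Proofs are collected in the Appendix.

## 2. Construction of the tests

Fix $0<\alpha<\beta<1$, $2<q\le\infty$ and $L\ge2$, with $1/\infty=0$. Positive constants $c,C$ depend only on these and may change from line to line. The usual stochastic order is $\le_{st}$. We use the distances
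$$D(F,F_0)=\Big(\int(\sqrt{dF}-\sqrt{dF_0})^2\Big)^{1/2},\qquad \rho(F,F_0)=\sup_I\big|\sqrt{F(I)}-\sqrt{F_0(I)}\big|,$$
where $I$ ranges over all intervals. Note that $\rho\le D$.

### 2.1. Sampling and benchmark

We observe independent i.i.d. samples of size $n$ from $F$ and $G$, with empirical CDFs $F_n$ and $G_n$. Tests may be randomised. A test has level $\alpha$ if it rejects with probability at most $\alpha$ at every pair in
$$\mathcal H_0^{ew}=\{(F,G):\ X\ge_{ew}Y,\ \|F\|_q\le2\}.$$

Some tail restriction is necessary, by the argument of Bahadur and Savage (1956). Given any pair, add $\mu_G/\eta$ to $F^{-1}$ on $(1-\eta,1)$, and replace $G^{-1}$ there by $G^{-1}(1-\eta)$. The new pair is ordered, and each distribution has moved by at most $\eta$ in total variation. Without a restriction, therefore, no level-$\alpha$ test has power above $\alpha$.

We consider two classes of pairs.

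- $\mathcal A$ contains all $(F,G)$ with $\|F\|_q\le1$. This keeps alternatives away from the boundary of the moment constraint.
- $\mathcal R$ contains the pairs in $\mathcal A$ for which $F$ is supported on some $[0,b]$, with $1/L\le b\le L$, and has a density whose logarithm is $L$-Lipschitz there.

**Definition 2.** Let $N^*(F,G)$ be the least $n$ for which some level-$\alpha$ test has power at least $\beta$ at $(F,G)$, or infinity if there is none. For a class $\mathcal C$, let $n^{ew}(N,\mathcal C)$ be the least $n$ for which a single level-$\alpha$ test has power at least $\beta$ at every $(F,G)\in\mathcal C$ with $N^*(F,G)\le N$.

### 2.2. Decision rule

Put
$$\varepsilon_n=2\sqrt{\frac1n\log\frac{16(2n+1)^2}{\min(\alpha,1-\beta)}}.$$
The test $\phi_n^{ew}$ rejects unless some $(F_0,G_0)\in\mathcal H_0^{ew}$ satisfies
$$\rho(F_n,F_0)\le\varepsilon_n\quad\text{and}\quad\rho(G_n,G_0)\le\varepsilon_n.$$
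This is the usual inversion of a confidence set. The acceptance region is a projection of a Borel set, hence universally measurable. We do not address its computation.

## 3. Uniform consistency and its limits

Define
$$\theta_{\mathcal A}=\frac2{3-2/q},\qquad\theta_{\mathcal R}=\frac6{7-2/q},$$
so that $2/q<\theta_{\mathcal A}<\theta_{\mathcal R}<1$. Let $D^{ew}(F,G)$ be the infimum of $D(F,F_0)+D(G,G_0)$ over $\mathcal H_0^{ew}$. In the next two statements, $\mathcal C$ is either $\mathcal A$ or $\mathcal R$, and $\theta=\theta_{\mathcal C}$.

**Proposition 1.** *The test $\phi_n^{ew}$ has level $\alpha$ for every $n$. For all large $n$, it has power at least $\beta$ at every $(F,G)\in\mathcal C$ with*
$$D^{ew}(F,G)\ge C(\log n/n)^{\theta/2}.$$

**Proposition 2.** *Let $N$ be large and $n\le cN^{1/\theta}(\log N)^{-3}$. Every test based on samples of size $n$ has at least one of the following defects.*

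1. *It rejects with probability above $\alpha$ at some pair in $\mathcal C\cap\mathcal H_0^{ew}$.*
2. *It rejects with probability below $\beta$ at some pair in $\mathcal C$ with $N^*(F,G)\le N$.*

*The distributions can be taken to have supports of the form $[0,b]$, $b\le1$, on which their densities are positive and infinitely differentiable. For $\mathcal C=\mathcal R$, one can take $G$ uniform on $[0,1/2]$.*

Together, these give the main result.

**Theorem 1.** *In the model of Section 2.1, for all large $N$,*
$$c\,\frac{N^{3/2-1/q}}{\log^3N}\le n^{ew}(N,\mathcal A)\le C\,N^{3/2-1/q}\log N,$$
$$c\,\frac{N^{7/6-1/(3q)}}{\log^3N}\le n^{ew}(N,\mathcal R)\le C\,N^{7/6-1/(3q)}\log N.$$
*Both upper bounds are attained by $\phi_n^{ew}$.*

The proof also shows that the separation rates in Proposition 1 are minimax up to logarithmic factors. For $q=\infty$, they are $n^{-1/3}$ and $n^{-3/7}$. We have not determined the exact powers of the logarithms.

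Proposition 2 covers the bootstrap tests of Lando and Legramanti (2026), for every choice of norm, and any modification of their statistics or critical values. It does not conflict with pointwise consistency, because the pairs depend on $N$.

## 4. Tests for the TTT order

Define $\mathcal H_0^{ttt}$, $\phi_n^{ttt}$, $D^{ttt}$ and $n^{ttt}$ by replacing $\ge_{ew}$ with $\ge_{ttt}$ throughout, including in the benchmark.

**Proposition 3.** *The test $\phi_n^{ttt}$ has level $\alpha$ for every $n$. For all large $n$, it has power at least $\beta$ at every $(F,G)\in\mathcal A$ with $D^{ttt}(F,G)\ge Cn^{-1/2}\log n$. Consequently, for all large $N$,*
$$n^{ttt}(N,\mathcal A)\le CN\log^2N.$$

The reason for the contrast is that TTT dominance survives when $X$ becomes stochastically larger or $Y$ smaller. Sampling errors can then be absorbed by a slight reweighting. Excess wealth dominance lacks this monotonicity.

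## 5. An example

Distinct distributions with the same bounded support are not comparable in the excess wealth order (see Sordo, 2009). The example rests on a quantitative form of this rigidity.

**Lemma 1.** *Let $X_0\sim F_0$ and $Y_0\sim G_0$, with $X_0\ge_{ew}Y_0$. Suppose that $\kappa,x_0>0$ satisfy*
$$G_0(\kappa)>0,\qquad \mathbb E(Y_0+\kappa-x_0)_+>\mathbb E(X_0-x_0)_+.$$
*Then $\Delta_0(x)=F_0(x)-G_0(x-\kappa)$ is non-negative on $[0,x_0]$, and $\int_0^{x_0}\Delta_0\le2\kappa$.*

Let $\tau=N^{-1+1/q}$ and $a=20C_0^2$, where $C_0\ge1$ is the constant of Lemma 4 in the Appendix. Choose $\ell$, $\kappa$ and $G$ as follows.

- For $\mathcal A$, let $\ell=\tau$ and $\kappa=a\tau$. Let $G$ have a smooth positive density on $[0,1/2]$, equal to 2 on $[0,1/4]$, with $\bar G(1/2-\ell)\ge1/4$.
- For $\mathcal R$, let $\ell=(N\tau^2)^{1/3}$ and $\kappa=a\tau/\ell$. Let $G$ be uniform on $[0,1/2]$.

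In both cases,
$$\kappa\ge a/N,\qquad \sqrt N/\kappa=N^{1/\theta}/a.\tag{1}$$
For a large constant $B$, put
$$k=\lceil B/(\kappa\sqrt N)\rceil,\qquad K=\lceil4\log k\rceil.$$
Then $k$ has order $N^{1/2-1/q}$ in the first case and $N^{1/6-1/(3q)}$ in the second.

Fix a smooth $\chi:[0,1]\to[0,1]$ that vanishes outside $[1/4,3/4]$ and has $\chi(1/2)=1$. Divide $[1/8,1/4]$ into $k$ equal cells. Let $\chi_j$ be the horizontally rescaled copy of $\chi$ on the $j$th cell, extended by zero. Fix also a smooth non-decreasing function $r$, equal to 0 on $[0,1/4]$ and to 1 on $[3/8,\infty)$. For $\xi\in[-1,K^2+1]^k$, define
$$\widetilde F_\xi=G+128\kappa\sum_j\xi_j\chi_j,\qquad F_\xi=\text{the CDF of }\ \widetilde X+\tfrac\kappa2r(\widetilde X),\quad\widetilde X\sim\widetilde F_\xi.$$

The density of $\widetilde F_\xi$ differs from that of $G$ by $O(\kappa kK^2)=O(K^2/\sqrt N)$. Hence these are CDFs for large $N$, and $(F_\xi,G)\in\mathcal A$. In the second case, the derivative of the density perturbation is $O(kK^2/\sqrt N)=o(1)$, so $(F_\xi,G)\in\mathcal R$.

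If the $\xi_j$ are non-negative with a small average, the pair is ordered. If enough of them equal $-1$, a test that knows which ones can contradict Lemma 1 using a sawtooth statistic of small variance. An omnibus test does not have this information.

## Appendix: Proofs

We use the standard facts that $D$ decreases under measurable maps, that $D^2$ is subadditive over products, and that the total variation distance lies between $D^2/2$ and $D$.

If $H_1\le_{st}H_2$, then $H_1^{-1}\le H_2^{-1}$. Hence $T_{H_1}\le T_{H_2}$ and
$$W_{H_2}(p)\le W_{H_1}(p)+\int_{H_2^{-1}(p)}^\infty(\bar H_2-\bar H_1).\tag{2}$$

Let $H^{[\eta]}$ have quantile function $H^{-1}(p\wedge(1-\eta))$. Then
$$T_{H^{[\eta]}}(p)=T_H(p\wedge(1-\eta)),\qquad W_{H^{[\eta]}}(p)=\big(W_H(p)-W_H(1-\eta)\big)_+.\tag{3}$$
If $D(H,F)\le h<1/2$, then $\bar H\le4\bar F$ wherever $\bar H>4h^2$. Therefore
$$\|H^{[4h^2]}\|_q\le4^{1/q}\|F\|_q,\qquad\text{where }4^{1/q}<2.\tag{4}$$

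### A.1. Upper bounds

**Lemma 2.** *Let $\theta\in\{\theta_{\mathcal A},\theta_{\mathcal R},1\}$, let $\varepsilon$ be small, and suppose $\rho(F,F_0)\le\varepsilon$. There are CDFs $F^-\le_{st}F_0\le_{st}F^+$ with*
$$\bar F^+-\bar F^-\le C\varepsilon^{2-\theta}\bar F_0^{\theta/2},\qquad D(F^\pm,F)\le\begin{cases}C\varepsilon^\theta,&\theta<1,\\ C\varepsilon\sqrt{\log(1/\varepsilon)},&\theta=1.\end{cases}$$

*Proof.* Let $\Lambda\ge2$ be a large constant. Define knots $0=t_0<\dots<t_{2J}=1$, symmetric about $1/2$, by setting, for $1\le j\le J$,
$$\begin{aligned}t_j&=\tfrac12(j/J)^{1/(1-\theta)},& J&=\lfloor(\Lambda\varepsilon^2)^{\theta-1}\rfloor&&\text{if }\theta<1,\\ t_j&=2^{j-J-1},& J&=\lfloor-\log_2(\Lambda\varepsilon^2)\rfloor&&\text{if }\theta=1.\end{aligned}$$
The ratios of adjacent lengths $m_j=t_j-t_{j-1}$ are bounded independently of $\Lambda$. Moreover,
$$\Lambda\varepsilon^2/2\le m_j\le C\varepsilon^{2-2\theta}(t\vee\varepsilon^2)^\theta\qquad\text{for }t\in[t_{j-1},t_j].\tag{5}$$

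Let $\Gamma$ be the curve from $(0,0)$ to $(1,1)$ traced by $(\bar F(x),\bar F_0(x))$, with jumps filled by line segments. Each increment along $\Gamma$ is a convex combination of vectors $(F(I),F_0(I))$, with $I$ an interval, possibly empty. Since $(\sqrt t-\sqrt s)^2$ is jointly convex, each increment $(t,s)$ satisfies $|\sqrt t-\sqrt s|\le\varepsilon$. Thus, on the part of $\Gamma$ above $[t_{j-1},t_j]$, the difference of the coordinates oscillates by at most
$$2\varepsilon\sqrt{m_j}+\varepsilon^2\le\omega_j:=3\varepsilon\sqrt{m_j}.$$

Choose points $(t_j,s_j)\in\Gamma$, with $s_0=0$ and $s_{2J}=1$. Put $\omega_0=\omega_{2J+1}=0$. Let $g^\pm$ be piecewise linear, with
$$g^\pm(t_j)=s_j\pm(\omega_j+\omega_{j+1}).$$
Then $g^-\circ\bar F\le\bar F_0\le g^+\circ\bar F$. On the $j$th cell,
$$g^+-g^-\le C\omega_j,\qquad|(g^\pm)'-1|\le C\omega_j/m_j,$$
with $C$ independent of $\Lambda$. For $\Lambda$ large, the slopes therefore lie in $[1/2,3/2]$. Also,
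$$\int_0^1\big((g^\pm)'-1\big)^2\le CJ\varepsilon^2.$$

Clip $g^\pm$ to $[0,1]$. This changes the derivative on a set of length at most $2\omega_1\le C\varepsilon^2$. Now $g^\pm\circ\bar F$ is the survival function of the image of $(g^\pm)'(t)\,dt$ under $t\mapsto F^{-1}(1-t)$, plus an atom of mass $\omega_1$. The atom is at 0 for $g^-$ and at $\infty$ for $g^+$. The image of $dt$ is $F$, so both laws are within squared Hellinger distance $CJ\varepsilon^2$ of $F$.

Set $\bar F^-=g^-\circ\bar F$. Set $\bar F^+=g^+\circ\bar F$ where $\bar F_0>\varepsilon^2$, and $\bar F^+=\bar F_0$ elsewhere. The last change moves mass at most $g^+(4\varepsilon^2)\le C\varepsilon^2$, so the Hellinger bounds follow.

Where $\bar F_0>\varepsilon^2$, we have $\bar F\vee\varepsilon^2\le4\bar F_0$, and (5) gives the bound on $\bar F^+-\bar F^-$. Elsewhere, this difference is at most $\bar F_0\le\varepsilon^{2-\theta}\bar F_0^{\theta/2}$. ∎

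**Lemma 3.** *Let $(F,G)\in\mathcal A$ and let $h$ be small. Suppose that $\|F_1\|_q\le3$ and*
$$D(F_1,F)\le h,\qquad D(G_1,G)\le h,\qquad W_{G_1}\le W_{F_1}+h^{2-2/q}.$$
*Then $D^{ew}(F,G)\le Ch$.*

*Proof.* Put $F_2=F_1^{[4h^2]}$. By (4), $\|F_2\|_q\le4^{1/q}$. Hölder's inequality gives $W_{F_1}(1-4h^2)\le12h^{2-2/q}$. Hence, by (3),
$$W_{G_1}\le W_{F_2}+v,\qquad v=13h^{2-2/q}.$$
Take $\eta=Ch^2$, with $C$ so large that $v\eta^{1/q-1}\le2-4^{1/q}$. Define
$$F_3^{-1}=F_2^{-1}+(v/\eta)\mathbf 1_{(1-\eta,1)},\qquad G_3=G_1^{[\eta]}.$$
Then $\|F_3\|_q\le2$. For $p\le1-\eta$, we have $W_{F_3}(p)=W_{F_2}(p)+v\ge W_{G_3}(p)$. For larger $p$, we have $W_{G_3}(p)=0$. Thus $(F_3,G_3)\in\mathcal H_0^{ew}$. Its components are within total variation distance $Ch^2$ of $F_1$ and $G_1$, which proves the claim. ∎

**Proof of Proposition 1.** We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficients $\mathbb S$, each of
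$$\sup_I\frac{F(I)-F_n(I)}{\sqrt{F(I)}},\qquad\sup_I\frac{F_n(I)-F(I)}{\sqrt{F_n(I)}}$$
exceeds $t$ with probability at most $4\mathbb S(2n)e^{-nt^2/4}$. For intervals, $\mathbb S(2n)\le(2n+1)^2$. Hence the event
$$\rho(F_n,F)\vee\rho(G_n,G)\le\varepsilon_n$$
has probability at least $1-\min(\alpha,1-\beta)$. This proves the level claim.

If the test accepts on this event, then some $(F_0,G_0)\in\mathcal H_0^{ew}$ satisfies
$$\rho(F,F_0)\vee\rho(G,G_0)\le\varepsilon:=2\varepsilon_n.$$
For the power claim, it suffices to deduce that $D^{ew}(F,G)\le C\varepsilon^\theta$.

Put $h=\varepsilon^\theta$, $v=\varepsilon^{2-\theta}$ and $\gamma=\theta/2$, so that $q\gamma>1$. By Fubini's theorem,
$$V_H(p):=\int_{H^{-1}(p)}^\infty\bar H^\gamma=(1-p)^{\gamma-1}W_H(p)+(1-\gamma)\int_p^1(1-u)^{\gamma-2}W_H(u)\,du.$$
Thus $V_{G_0}\le V_{F_0}$. Take $F^-$ and $G^+$ from Lemma 2, and note that $\|F^-\|_q\le2$. Applying (2) twice gives
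$$W_{G^+}\le W_{G_0}+CvV_{G_0}\le W_{F_0}+CvV_{F_0}\le W_{F^-}+C_1vV_{F_0}.\tag{6}$$

*The class $\mathcal A$.* Here $v=h^{2-2/q}$. Markov's inequality and $q\gamma>1$ give $V_{F_0}\le C$. Lemma 3, with $h$ multiplied by a constant, finishes this case.

*The class $\mathcal R$.* We stretch $F^-$ in the body of the support and compress it near the endpoint $b$. Put $\lambda=(v/h)^2=\varepsilon^{4-4\theta}$. The value of $\theta\in[6/7,1)$ gives
$$v\lambda=h^{2-2/q},\qquad\lambda\to0,\qquad v/\lambda\to0,\qquad h^2/\lambda\to0.$$
Define a continuous map $S$ by $S(0)=0$ and
$$S'(x)=\begin{cases}1+C_2v(b-x)^{\gamma-1},&0<x<b-\lambda,\\ 1-\zeta,&b-\lambda<x<b,\\ 1,&x>b,\end{cases}$$
where $\zeta$ is chosen so that $S(b)=b$. Then $0\le\zeta\le Cv/\lambda$, so $S$ is increasing for small $\varepsilon$. Also, $0\le S(x)-x\le Cv$.

Let $F_1$ be the image of $F^-$ under $S$. Then $\|F_1\|_q\le3$, and (6) gives
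$$W_{F_1}(p)-W_{G^+}(p)\ge\int_{(F^-)^{-1}(p)}^\infty\big[(S'-1)\bar F^--C_1v\bar F_0^\gamma\big].$$
On $[0,b-\lambda]$, each of $\bar F$, $\bar F^-$ and $\bar F_0$ lies between $c(b-x)$ and $C(b-x)$. Indeed, the density $f$ of $F$ is bounded above and below, and $\varepsilon^2\le h^2=o(\lambda)$. For $C_2$ large, the integrand is therefore non-negative on this interval.

Beyond $b$, we have $\bar F_0\le\varepsilon^2$. Together with the moment bound, this gives $\int_b^\infty\bar F_0^\gamma\le C\varepsilon^{2\gamma-2/q}$. The negative part of the integrand thus has integral at most
$$C\zeta\lambda^2+Cv\lambda+Cv\varepsilon^{2\gamma-2/q}\le Ch^{2-2/q}.$$

Finally, the squared Hellinger distance between $F$ and its image under $S$ is
$$\int_0^b\big(\sqrt f-\sqrt{(f\circ S)S'}\big)^2\le C\int_0^b\big[(S(x)-x)^2+(S'(x)-1)^2\big]dx\le Cv^2/\lambda=Ch^2.$$
Since $D(F^-,F)\le Ch$, it follows that $D(F_1,F)\le Ch$. Apply Lemma 3 to $(F_1,G^+)$, again with $h$ multiplied by a constant. ∎

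### A.2. Lower bounds

**Proof of Lemma 1.** Put $R=F_0^{-1}-G_0^{-1}-\kappa$ and $M(p)=(1-p)^{-1}\int_p^1R$. The order says that $M\ge R$. Since $M'=(M-R)/(1-p)$ almost everywhere, $M$ is non-decreasing. This is a known characterisation of the order (Shaked and Shanthikumar, 2007, Section 3.C).

Let $p_0=G_0(x_0-\kappa)$, which is less than 1 by hypothesis. Then
$$\int_{p_0}^1(G_0^{-1}+\kappa-x_0)=\mathbb E(Y_0+\kappa-x_0)_+>\mathbb E(X_0-x_0)_+\ge\int_{p_0}^1(F_0^{-1}-x_0).$$
So $M(p_0)<0$, and hence $R<0$ on $(0,p_0]$. If $x\le x_0$ and $p=G_0(x-\kappa)>0$, it follows that $F_0^{-1}(p)\le G_0^{-1}(p)+\kappa\le x$. Thus $\Delta_0\ge0$ on $[0,x_0]$.

Letting $p\downarrow0$ in $W_{F_0}\ge W_{G_0}$ gives $\mu_{G_0}-\mu_{F_0}\le G_0^{-1}(0+)\le\kappa$. Therefore
$$\int_0^\infty\Delta_0=\kappa+\mu_{G_0}-\mu_{F_0}\le2\kappa.$$
The hypothesis says that $\int_{x_0}^\infty\Delta_0>0$, which completes the proof. ∎

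In the next lemma, $P=F\otimes G$, $P_0=F_0\otimes G_0$, and $P\psi=\int\psi\,dP$.

**Lemma 4.** *There is $C_0\ge1$, depending only on $\alpha$ and $\beta$, with the following property. Suppose that, for six given bounded measurable functions $\psi$, no pair in $\mathcal H_0^{ew}$ satisfies all six inequalities*
$$|P_0\psi-P\psi|\le C_0\big(\sqrt{P\psi^2/N}+\sup|\psi|/N\big).\tag{7}$$
*Then $N^*(F,G)\le N$.*

*Proof.* Let $P_N$ be the empirical law of the $N$ pairs $(X_i,Y_i)$. Put $\Lambda=12/(1-\beta)$ and $\sigma^2=P\psi^2$. Define
$$E_\psi=\big\{|P_N\psi-P\psi|\le\sigma\sqrt{\Lambda/N},\ \ P_N\psi^2\le\Lambda\sigma^2\big\}.$$
Reject when all six events occur. By the inequalities of Chebyshev and Markov, the power at $P$ is at least $1-12/\Lambda=\beta$.

For the level, it suffices to show that $P_0(E_\psi)>\alpha$ implies (7). Put $\sigma_0^2=P_0\psi^2$. If $\sigma_0^2>2\Lambda\sigma^2$, Chebyshev's inequality gives
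$$\alpha<P_0(P_N\psi^2\le\sigma_0^2/2)\le\frac{4\sup\psi^2}{N\sigma_0^2}.$$
So, in either case, $\sigma_0^2\le2\Lambda\sigma^2+4\sup\psi^2/(\alpha N)$. The event $|P_N\psi-P_0\psi|\le\sigma_0/\sqrt{\alpha N}$ has $P_0$-probability at least $1-\alpha$, so it meets $E_\psi$. The triangle inequality now gives (7). ∎

The next lemma is a variant of the moment-matching lemma used by Blanchard et al. (2018), with additional control of the mean.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. For $K\ge1$ and $0<t\le1$, there are finitely supported probability measures $\nu_0$ on $[0,K^2+1]$ and $\nu_1$ on $[-1,K^2+1]$ with the same first $K$ moments, with mean at most $t$, and with $\nu_1\{-1\}\ge c_0t$.*

*Proof.* Let
$$\Pi(z)=(z+2)(z+1)z\prod_{i=1}^K(1-z/i^2).$$
By Lagrange interpolation, the weights $w(z)=1/\Pi'(z)$ on the roots of $\Pi$ annihilate all polynomials of degree at most $K$. We have $|w(-2)|\ge\frac12e^{-\pi^2/3}$, and $|w|\le1$ at $-2,-1,0$. Moreover,
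$$\prod_{i\ne j}|1-j^2/i^2|=\frac{(K-j)!(K+j)!}{2(K!)^2}\ge\frac12,$$
so $|w(j^2)|\le2/j^4$. Hence $\sum_z(1+|z|)|w(z)|$ is bounded by an absolute constant.

Choose the overall sign so that $w(-2)>0$. Translate the nodes by $+1$, and multiply the weights by a sufficiently small absolute multiple of $t$. The positive and negative parts have equal mass. Completing them with atoms at 0 gives $\nu_1$ and $\nu_0$, respectively. ∎

**Proof of Proposition 2.** We use the pairs $(F_\xi,G)$ of Section 5. Put $\delta=(\beta-\alpha)/4$, and take $\nu_0,\nu_1$ from Lemma 5 with $t=\delta/128$.

*Step 1: under $\nu_0^{\otimes k}$, the pair is in $\mathcal H_0^{ew}$ with probability at least $1-\delta$.*

All $\xi_j$ are non-negative. By Markov's inequality, their average $\bar\xi$ is at most $1/128$ with probability at least $1-\delta$. On this event, $\widetilde F_\xi\le_{st}G$ and
$$\mu_G-\mu_{\widetilde F_\xi}\le16\kappa\bar\xi\le\kappa/8\le\tfrac\kappa2\mathbb Er(Y).$$
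For $p\le1/2$, inequality (2) therefore gives
$$W_{F_\xi}(p)=W_{\widetilde F_\xi}(p)+\tfrac\kappa2\mathbb Er(Y)\ge W_G(p).$$
On $(1/2,1)$, the difference $F_\xi^{-1}-G^{-1}=\frac\kappa2r\circ G^{-1}$ is non-decreasing. Hence $W_{F_\xi}\ge W_G$ there as well.

*Step 2: under $\nu_1^{\otimes k}$, we have $N^*(F_\xi,G)\le N$ with probability at least $1-\delta-o(1)$.*

Let $z_1<\dots<z_m$ be the midpoints of the cells with $\xi_j=-1$, and let $z_0=1/8$. Define the sawtooth $\psi(x)=x-z_{i-1}$ on $(z_{i-1},z_i]$, $1\le i\le m$, and $\psi=0$ elsewhere.

For fixed $x$ and an integer $i$, the event $\psi(x)>i/(8k)$ requires $i$ specified coordinates to differ from $-1$. Its probability is at most $(1-c_0t)^i$. Hence $\mathbb E\int\psi^2\le C/k^2$. With probability at least $1-\delta-o(1)$, we therefore have
$$z_m\ge3/16,\qquad\int\psi^2\le C_3/k^2,\tag{8}$$
where $C_3$ does not depend on $B$.

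Fix such a $\xi$, and let $X\sim F_\xi$ and $Y\sim G$. Put
$$x_0=\tfrac12-\ell,\qquad x_1=\tfrac12+\kappa,\qquad u(x)=\big((x\wedge x_1)-x_0\big)_+.$$
We apply Lemma 4 to
$$\mathbf 1(y\le\kappa),\quad\mathbf 1(x>x_1),\quad u(x),\quad u(y+\kappa),\quad\psi(x),\quad\psi(y+\kappa).$$
Suppose that a null pair $(F_0,G_0)$ satisfies all six inequalities (7). We first verify the hypotheses of Lemma 1.

Since $NG(\kappa)=2N\kappa\ge40C_0^2$, the first inequality gives $G_0(\kappa)>0$. The second gives $\bar F_0(x_1)\le C_0/N$. By Hölder's inequality,
$$\mathbb E(X_0-x_1)_+\le2C_0\tau.$$
For large $N$, $u(X)$ has the law of $u(Y+\kappa/2)$. Hence
$$\mathbb Eu(Y+\kappa)-\mathbb Eu(X)\ge\tfrac\kappa2\bar G(x_0).$$
Also, $0\le u\le\ell+\kappa$. By the third and fourth inequalities, $\mathbb E(Y_0+\kappa-x_0)_+-\mathbb E(X_0-x_0)_+$ is at least
$$\frac\kappa2\bar G(x_0)-2C_0(\ell+\kappa)\Big(\sqrt{\bar G(x_0-\kappa)/N}+\frac1N\Big)-2C_0\tau.$$
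For $\mathcal A$, this is at least $(a/8-2C_0-o(1))\tau$. For $\mathcal R$, we have $\kappa=o(\ell)$ and $\ell^{3/2}/\sqrt N=\tau$, so it is at least $(a-2\sqrt2C_0-2C_0-o(1))\tau$. Both are positive for large $N$, and Lemma 1 applies.

For every CDF $H$,
$$\int\psi\,dH=\sum_i\int_{z_{i-1}}^{z_i}\big(H(z_i)-H(x)\big)dx.$$
Lemma 1 therefore gives
$$\mathbb E\psi(Y_0+\kappa)-\mathbb E\psi(X_0)=\sum_i\int_{z_{i-1}}^{z_i}\big(\Delta_0(x)-\Delta_0(z_i)\big)dx\le2\kappa.\tag{9}$$
For $(F_\xi,G)$, the same identity gives
$$\mathbb E\psi(Y+\kappa)-\mathbb E\psi(X)=128\kappa\int_{1/8}^{z_m}\Big(1+\sum_j\xi_j\chi_j\Big)\ge4\kappa.\tag{10}$$
Indeed, the integrand is non-negative, and it equals 1 on at least half of an interval of length at least $1/16$.

The densities of $X$ and $Y+\kappa$ are at most 3 on $[1/8,1/4]$. By (1) and (8), each of the last two bounds in (7) is at most
$$C_0\big(\sqrt{3C_3}/B+1/a\big)\kappa.$$
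This is less than $\kappa$ for $B$ large, which contradicts (9) and (10). Lemma 4 now gives $N^*(F_\xi,G)\le N$.

*Step 3: the two mixtures are close.*

The sample from $G$ does not depend on $\xi$, and the sample from $F_\xi$ is a fixed transformation of a sample from $\widetilde F_\xi$. We may therefore work with the latter. Its density with respect to $G$ is $1+\sum_j\xi_j\varphi_j$, where $\varphi_j=64\kappa\chi_j'$. These functions have disjoint supports and satisfy
$$\int\varphi_j\,dG=0,\qquad s^2:=\int\varphi_j^2\,dG\le C\kappa^2k.$$
By (1), the assumed bound on $n$, with $c$ small, implies $ns^2(K^2+1)^2\le K/e^2$.

Change the prior one coordinate at a time. With the other coordinates fixed, the likelihood ratio against $\xi_j=0$ is $\prod_{i=1}^n(1+\xi_j\varphi_j(\widetilde X_i))$. The squared $L^2$ distance between its averages under $\nu_0$ and $\nu_1$ is
$$\sum_{i>K}\binom ni s^{2i}\Big(\int z^i\,d(\nu_1-\nu_0)(z)\Big)^2\le4\sum_{i>K}\frac{(K/e^2)^i}{i!}\le4e^{-K}.$$
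Summing over coordinates, the total variation distance between the two mixtures is at most $ke^{-K/2}\le1/k$.

A test with neither defect would reject with probability at most $\alpha+\delta$ under the first mixture, and at least $\beta-\delta-o(1)$ under the second. The difference is $2\delta-o(1)$, which exceeds $1/k$ for large $N$. This is a contradiction. ∎

### A.3. Sample sizes

**Proof of Theorem 1.** The lower bounds follow from Proposition 2.

If $N^*(F,G)\le N$, the laws of the size-$N$ samples under $(F,G)$ and under any null pair are at total variation distance at least $\beta-\alpha$. Subadditivity of $D^2$ gives
$$D^{ew}(F,G)\ge(\beta-\alpha)/\sqrt N.\tag{11}$$
Proposition 1, with $n=\lceil CN^{1/\theta}\log N\rceil$, now gives the upper bounds. Combining (11) with Proposition 2 gives the minimax statement made after the theorem. ∎

**Proof of Proposition 3.** The level is proved as in Proposition 1. For the power, we may again suppose that $\rho(F,F_0)\vee\rho(G,G_0)\le2\varepsilon_n$ for some null pair.

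Lemma 2, with $\theta=1$, gives $F^+$ and $G^-$ within Hellinger distance $h=Cn^{-1/2}\log n$ of $F$ and $G$, respectively. They satisfy
$$T_{F^+}\ge T_{F_0}\ge T_{G_0}\ge T_{G^-}.$$
By (3) and (4), the pair $\big((F^+)^{[4h^2]},(G^-)^{[4h^2]}\big)$ belongs to $\mathcal H_0^{ttt}$. Hence $D^{ttt}(F,G)\le Ch$, which proves the power claim. The analogue of (11) gives the sample-size bound. ∎
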